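\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\lall}{\ell_{\mathrm{all}}}
\newcommand{\lhon}{\ell_{\mathrm{hon}}}

\title{\LARGE\bf Byzantine-Resilient Optimization on Every Network:\\ Near-Optimal Tolerance at Polynomial Cost}
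\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decentralized optimization in which each agent may place mixing weight up to $\delta$ on Byzantine neighbors. Guarantees for robust gossip and gradient tracking require $\delta$ to be smaller than the spectral gap, which on a poorly mixing network can exclude even one adversary. We show that the best possible tolerance of \emph{every} known network is attainable at polynomial cost, up to logarithmic factors. Let $\theta$ be the least budget with which an adversary can disconnect the network or control a third of its $n$ agents. If $\delta\ge\theta$, every algorithm has error $\Omega(\zeta^2/\mu)$, where $\zeta$ measures heterogeneity and $\mu$ strong convexity. If $\delta<\theta/(C\log^2 n)$, a deterministic algorithm with polynomial cost per iteration keeps the honest agents in exact consensus and converges at the rate of centralized gradient descent. Its error is minimax optimal for the given network up to an absolute constant. When the budget also holds at the Byzantine agents, $\delta<\theta/(C\log n)$ suffices and the one-time preprocessing is polynomial as well. The main ingredient is a new construction of polynomial-size reliable links, without cryptography, which alternates linear programming duality with entropy growth of random routes. For a small Byzantine fraction, we also give a gradient tracking method with audited edge dropout that has the same tolerance and order of error and, amortized, sends only $2(n-1)$ full-dimensional vectors per iteration.
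\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning and multi-agent control, $n$ agents minimize the average of their local objectives by exchanging messages along the edges of a graph $G=(V,E)$. Gradient tracking solves this problem on any connected graph, and a poor topology only slows it down \cite{pu}. When some agents are \emph{Byzantine} and send arbitrary messages, the topology also limits which adversaries can be tolerated. This paper addresses the resulting question. How much Byzantine weight can a given network withstand, at what error, and can an efficient algorithm reach that limit?

The usual measure of the adversary is the largest mixing weight $\delta$ that an agent assigns to Byzantine neighbors. He et al.\ \cite{he} tolerate $\delta$ of the order of the squared spectral gap. Dezhboro et al.\ \cite{source} combine gradient tracking with clipping and probabilistic edge dropout. Unless the adversaries are isolated completely, their budget is at most of the order of the gap divided by $\sqrt{nT}$, for a horizon $T$. Gaucher et al.\ \cite{gaucher} tolerate a constant multiple of the algebraic connectivity of the honest subgraph. They prove that no criterion based on that quantity alone can do better, and they point out that other graph parameters might allow more on particular networks \cite[Remark~3.6]{gaucher}.

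Distributed computing identifies the true obstruction. Two agents can communicate reliably exactly when no two admissible adversary sets together separate them \cite{kumar,pelc,pps}. For a local budget, however, the known general protocols that meet this condition have exponential cost. The difficulty is that a local budget allows a great many faults in total, so that almost every long path is corrupted and voting over disjoint paths fails.

We close the gap between these two lines of work up to logarithmic factors. The absence of a cheap cut gives, by duality, a random edge that leaves any prescribed set of agents and is unlikely to touch the adversary. We give each agent a random route and compare the laws of the endpoints. Two agents whose laws overlap can communicate through a common endpoint, and voting makes this link reliable. An agent then uses the random edge to step \emph{outside} the set of agents linked to it. The agent it reaches has an almost disjoint endpoint law, so mixing the laws raises the entropy. Entropy cannot exceed $\log n$. The construction therefore ends after $O(\log n)$ levels whatever the diameter, and each level multiplies the cost by a constant.

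The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item We construct reliable links of size $O(n^{2+\gamma})$, for any fixed $\gamma>0$, between all honest agents of any network. Their tolerance is within a factor $O(\log n)$ or $O(\log^2n)$ of optimal, depending on where the budget is imposed (Theorem~\ref{thm:relay}). The construction also covers general adversary structures.
\item We determine the minimax optimization error of every network up to an absolute constant throughout this range, and attain it with exact consensus at polynomial cost per iteration (Theorem~\ref{thm:main}). Neither the error nor the iteration count involves the spectral gap or the dimension.
\item We introduce Gradient Tracking with Audited Edge Dropout (GT-AD), which uses the reliable links for scalars only and with high probability never drops an honest edge (Theorem~\ref{thm:gtad}).
\item We show that the threshold $\theta$ is at least a third of the algebraic connectivity, and can exceed it by a polynomial factor (Section~\ref{sec:gap}).
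\end{enumerate}

\medskip
\textbf{Related work.} Filtering methods on $r$-robust graphs \cite{leblanc,kuwa} need no spectral condition, but they converge to a region whose size is set by the spread of the local minimizers. Total variation penalties give guarantees in terms of edge boundaries \cite{benameur}. Under a bound on the total number of faults, Dolev \cite{dolev} obtains reliable links from disjoint paths. Locally bounded faults were introduced by Koo \cite{koo} and studied on general graphs by Pelc and Peleg \cite{pelc}. Koo's certified propagation algorithm is efficient, but it stops at the neighbors of the source on any graph of girth at least five, however well connected. Pagourtzis et al.\ \cite{pps} reach the exact threshold by forwarding along all simple paths. The protocols of Kumar et al.\ \cite{kumar} scale with the size of the adversary structure, which here can be exponential. Efficient protocols are known on special graphs, for example for locally bounded edge faults on the clique \cite{fischer}. The works \cite{bhp,parter} study sparse subgraphs that preserve connectivity under locally bounded failures, without corrupted messages. We know of no earlier polynomial protocol whose local tolerance is within a polylogarithmic factor of optimal on all graphs.

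Several of our tools are borrowed. Amplification by random majority formulas goes back to Valiant \cite{valiant}, and the alternative between overlap and entropy growth recalls the entropy theory of random walks \cite{kv}. The trimmed mean bound is known \cite{yin,allouah}, and the lower bounds adapt arguments of \cite{bucketing,he}. GT-AD uses player elimination and dispute control \cite{hmp,bh}, norm-based trimming \cite{cge}, and centering at the previous estimate \cite{history}. Random verification of aggregates appears in \cite{btard} for complete networks with cryptography.

\section{Problem Setting and Relay Plans}\label{sec:setting}

This section fixes the model, defines the threshold of a network, and describes the protocols that we construct. Throughout, $\log$ has base two.

\subsection{Network and Agents}

The graph $G$ is connected and undirected, with $n\ge2$ agents. Its edges carry weights $W_{ij}=W_{ji}\ge0$ with row sums at most one, such as the off-diagonal entries of a mixing matrix. All other entries of $W$ are zero, and $W(i,S)\triangleq\sum_{j\in S}W_{ij}$. An unknown set $\cB\subsetneq V$ is Byzantine. The $n_\cH$ honest agents $\cH=V\setminus\cB$ aim to solve
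\[
\min_{x\in\R^d}\;F(x)\triangleq\frac1{n_\cH}\sum_{i\in\cH}f_i(x).
\]

\begin{assumption}[Regularity]\label{as:reg}
Every honest $f_i$ is $L$-smooth and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and $F^*=\min F$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
For all $x$, $\frac1{n_\cH}\sum_{i\in\cH}\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.
\end{assumption}

\begin{remark}[Communication and adversary model]
Rounds are synchronous and arithmetic on messages is exact. The agents know $G$, $W$, and the budget defined below. A receiver knows which neighbor sent a message, but there are no signatures. The adversary is computationally unbounded and sees all data and all messages. It may choose $\cB$ after seeing the result of any preprocessing. It cannot predict future coin flips, a restriction needed only in Section~\ref{sec:gtad}.
\end{remark}

\subsection{Byzantine Budgets and the Threshold}

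We treat two ways of measuring the \emph{load} of a set $S\subsetneq V$:
\[
\lhon(S)\triangleq\max_{i\notin S}W(i,S),\qquad\qquad\lall(S)\triangleq\max_{i\in V}W(i,S).
\]
The first is used in \cite{he,source,gaucher}. The second constrains every neighborhood, as in \cite{koo,pelc,pps}. The symbol $\ell$ stands for either one.

\begin{definition}[Admissible sets and threshold]\label{def:theta}
Given a budget $\delta\ge0$, a set $\cB\subsetneq V$ is \emph{admissible} if $\ell(\cB)\le\delta$. Let $b$ be the largest size of an admissible set. The \emph{threshold} of the network is
\[
\theta\triangleq\min\big\{\ell(S):\ S\subsetneq V,\ \ G-S\text{ is disconnected or }|S|\ge n/3\big\}.
\]
For $\rho\ge1$, an admissible set $\cB$ is \emph{$\rho$-safe} if $G-S$ is connected whenever $\cB\subseteq S\subsetneq V$ and $\ell(S)\le\rho\delta$.
\end{definition}

If $\rho\delta<\theta$, then every admissible set is $\rho$-safe and $b<n/3$.

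\subsection{Relay Plans}

\begin{definition}[Relay plan]
A \emph{plan} between agents $u$ and $v$ is one of the following:
\begin{enumerate}[label=(\alph*)]
\item an edge $\{u,v\}\in E$, which is \emph{clean} if $u,v\notin\cB$;
\item a series of plans between consecutive members of a sequence from $u$ to $v$, which is clean if all its parts are;
\item a parallel collection of an odd number of plans between $u$ and $v$, which is clean if more than half of its parts are.
\end{enumerate}
The \emph{size} of a plan is its number of edges, counted with multiplicity.
\end{definition}

To execute a series, each agent feeds the output of one part into the next. To execute a parallel collection, the sender uses every part and the receiver takes the strict majority value. A missing message or majority is read as zero. By induction, a clean plan has honest ends and delivers its input unchanged in either direction, whatever the Byzantine agents do. The numbers of messages and of rounds are at most the size.

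\section{Reliable Links on Every Network}\label{sec:relay}

We now construct small plans that are clean against a whole family $\cZ$ of possible Byzantine sets. Fix $\gamma>0$. Choose an integer $K=K(\gamma)\ge8$ so large that $\Gamma\triangleq40K\ln(32K)$ satisfies $\log\Gamma\le(1+\gamma)(\log K-2)$. Set
\begin{equation}\label{eq:constants}
\Lambda\triangleq\Big\lfloor\frac{\log n}{\log K-2}\Big\rfloor+1,\qquad
\varepsilon\triangleq\frac1{64K^3\lceil\log n\rceil},\qquad
\rho\triangleq\begin{cases}3/\varepsilon&\text{if }\ell=\lall,\\ \lceil2\varepsilon^{-1}\ln n\rceil&\text{if }\ell=\lhon.\end{cases}
\end{equation}
Thus $\rho=O(\log n)$ in the first case and $\rho=O(\log^2n)$ in the second. Since $\Lambda\le2\log n$,
\begin{equation}\label{eq:consequences}
4K^3\Lambda\varepsilon\le\tfrac18,\qquad\qquad\Gamma^\Lambda\le\Gamma\,n^{1+\gamma}.
\end{equation}
Implied constants and degrees of polynomials may depend on $\gamma$.

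\subsection{Exit Distributions}

\begin{definition}[Exits]
The family $\cZ$ \emph{has $\varepsilon$-exits} if, for every $A\subset V$, $u\in A$ and $r\notin A$, there is a distribution $X_{u,r,A}$ on the edges $(a,c)$ with $a\in A$ and $c\notin A$ such that
\[
\Prob_{(a,c)\sim X_{u,r,A}}\big(a\in\cB\text{ or }c\in\cB\big)\le\varepsilon\qquad\text{for all }\cB\in\cZ\text{ with }u,r\notin\cB.
\]
\end{definition}

\begin{lemma}[Existence of exits]\label{lem:exit}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If no union of at most $\lceil2\varepsilon^{-1}\ln n\rceil$ members of $\cZ$ separates two agents outside that union, then $\cZ$ has $\varepsilon$-exits.
\item For $\ell=\lhon$, the family of $\rho$-safe sets has $\varepsilon$-exits.
\item For $\ell=\lall$, the family of $\rho$-safe sets has $\varepsilon$-exits, and each $X_{u,r,A}$ is the solution of a linear program of polynomial size.
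\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u,r,A$. Some edge leaves $A$, because $G$ is connected. We may assume that some member of the family avoids $u$ and $r$, since otherwise any distribution works. Note that a set which avoids $u$ and $r$ and touches every edge leaving $A$ separates $u$ from $r$.

\textbf{(a)} Suppose no suitable distribution exists. By the minimax theorem, there is a distribution on the members of $\cZ$ avoiding $u,r$ that touches each edge leaving $A$ with probability more than $\varepsilon$. Draw $\lceil2\varepsilon^{-1}\ln n\rceil$ independent sets from it. A given edge is missed by all of them with probability at most $n^{-2}$, and there are fewer than $n^2$ edges. So some outcome has a union that separates $u$ from $r$, a contradiction.

\textbf{(b)} An agent outside a union of at most $\rho$ admissible sets gives weight at most $\delta$ to each of them. The union therefore has load at most $\rho\delta$. It contains a $\rho$-safe set, so it separates no two agents, and (a) applies.

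\textbf{(c)} Let $P=\{\xi\in[0,1]^V:\ \xi_u=\xi_r=0,\ W\xi\le\delta\mathbf1\}$. This polytope contains the indicator of every admissible set avoiding $u,r$. Linear programming duality gives
\[
\omega\triangleq\min_X\max_{\xi\in P}\E_{(a,c)\sim X}(\xi_a+\xi_c)=\max_{\xi\in P}\min_{(a,c)}(\xi_a+\xi_c),
\]
where $(a,c)$ ranges over the edges leaving $A$. Take $X_{u,r,A}$ to be a minimizer. It suffices to show $\omega\le\varepsilon$. If $\omega>\varepsilon$, let $\xi$ be a maximizer, let $\cB$ be a $\rho$-safe set avoiding $u,r$, and put $S=\cB\cup\{i:\xi_i\ge\varepsilon/2\}$. Then $S$ separates $u$ from $r$. On the other hand, $W(i,S)\le\delta+2(W\xi)_i/\varepsilon\le\rho\delta$ for every $i$. This contradicts the safety of $\cB$.
\end{proof}

For the rest of this section, $\cZ$ is any family with $\varepsilon$-exits. An exit distribution finds a good edge on the boundary of $A$, but that edge may be very far from $u$. The next step chooses the sets $A$ so that $u$ can reach it.

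\subsection{Growing Routes by Entropy}

For distributions $\nu,\nu'$ on $V$, let $\ov(\nu,\nu')\triangleq\sum_z\min\{\nu(z),\nu'(z)\}$ be their overlap. We write $\Ent$ for Shannon entropy in bits.

\begin{lemma}[Entropy gain]\label{lem:entropy}
If $\nu_0,\dots,\nu_{K-1}$ have pairwise overlaps below $K^{-2}$, then
\[
\Ent\Big(\frac1K\sum_i\nu_i\Big)\ge\frac1K\sum_i\Ent(\nu_i)+\log K-2.
\]
\end{lemma}

\begin{proof}
Let $I$ be uniform and let $Z\sim\nu_I$. Guessing $I$ as a maximizer of $\nu_i(Z)$ fails with probability
\[
\frac1K\sum_z\Big(\sum_i\nu_i(z)-\max_i\nu_i(z)\Big)\le\frac1K\sum_{i<j}\ov(\nu_i,\nu_j)\le\frac1K.
\]
Fano's inequality gives $\Ent(I\mid Z)\le1+(\log K)/K\le2$. The claim follows from $\Ent(Z)=\Ent(Z\mid I)+\log K-\Ent(I\mid Z)$.
\end{proof}

Fix a receiver $r$. By induction on the level $k$, we will define a set $U_k\subseteq V\setminus\{r\}$ of \emph{unfinished} agents and, for each agent $u$, a random $k$-route $R_k(u)$ that starts at $u$. Let $\nu_k^u$ be the law of its endpoint.

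\begin{definition}[Links and routes]
A \emph{$k$-link} is a pair of distinct agents $u,v\in U_k$ with $\ov(\nu_k^u,\nu_k^v)\ge K^{-2}$. A \emph{$k$-route} is a sequence of agents, called stops, in which consecutive stops are joined by a specified hop. Each hop is an edge of $G$ or a $j$-link with $j<k$. There are at most $Kk$ edge hops, and at most $K$ hops along $j$-links for each $j$. A route is \emph{hit} by $\cB$ if one of its stops lies in $\cB$.
\end{definition}

For now a link is an abstract hop. It is implemented in Lemma~\ref{lem:plans}.

\begin{lemma}[Route construction]\label{lem:routes}
The sets $U_k$ and the routes $R_k(u)$ can be chosen so that, for all $k\ge0$ and $u\in V$:
\begin{enumerate}[label=(\alph*)]
\item if $u\notin U_k$, then $R_k(u)$ always ends at $r$;
\item if $u\in U_k$, then $\Ent(\nu_k^u)\ge k(\log K-2)$;
\item for each $\cB\in\cZ$ with $u,r\notin\cB$, the route $R_k(u)$ is hit with probability at most $2Kk\varepsilon$.
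\end{enumerate}
In particular, $U_\Lambda=\emptyset$.
\end{lemma}

\begin{proof}
Let $U_0=V\setminus\{r\}$, and let $R_0(u)$ consist of the single stop $u$. Suppose level $k$ has been built. An agent $u\notin U_k$ stays outside $U_{k+1}$ and keeps its route. Consider $u\in U_k$.

\emph{Exploration.} Put $u_0=u$. For $i=1,\dots,K-1$, let $A_i$ consist of $u_0,\dots,u_{i-1}$ and all agents that form a $k$-link with one of them, and draw
\[
(a_i,u_i)\sim X_{u,r,A_i}.
\]
If $u_i\notin U_k$, stop and say that the exploration \emph{escapes} at $u_i$. Until then $u\in A_i\subseteq U_k$, so $r\notin A_i$ and the draw is defined.

Each $a_i$ equals, or is $k$-linked to, some $u_j$ with $j<i$. Take the least such $j$. Appending that link, if needed, and the edge $(a_i,u_i)$ to the segment from $u$ to $u_j$ defines a segment from $u$ to $u_i$. It has at most $i$ edges and at most $i$ links, all of level $k$. Its stops are among $u$ and the agents drawn.

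\emph{Case 1: the escape probability is at least $1/2$.} Leave $u$ out of $U_{k+1}$. Run the exploration conditioned on escaping. Follow the segment to the agent $v$ at which it escapes, and continue with an independent copy of $R_k(v)$. Since $v\notin U_k$, this route ends at $r$, which proves (a).

\emph{Case 2: the escape probability is below $1/2$.} Put $u$ in $U_{k+1}$. Run the exploration conditioned on not escaping. Choose $v$ uniformly from $u_0,\dots,u_{K-1}$, follow the segment to $v$, and continue with an independent copy of $R_k(v)$. The agents $u_0,\dots,u_{K-1}$ lie in $U_k$. They are distinct and pairwise unlinked, because $u_i\notin A_i$. By Lemma~\ref{lem:entropy} and induction, the endpoint has entropy at least $(k+1)(\log K-2)$ given any outcome of the exploration. Conditioning does not increase entropy, which proves (b).

In both cases the result is a $(k+1)$-route, and we call it $R_{k+1}(u)$.

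\emph{Probability of a hit.} Fix $\cB\in\cZ$ with $u,r\notin\cB$. In the unconditioned exploration, each draw touches $\cB$ with probability at most $\varepsilon$ given the earlier draws. So some draw touches $\cB$ with probability at most $K\varepsilon$. We condition on an event of probability at least $1/2$, which raises this bound to at most $2K\varepsilon$. If no draw touches $\cB$, then the segment is not hit and $v\notin\cB$. The continuation is then hit with probability at most $2Kk\varepsilon$. This proves (c).

Finally, $\Lambda(\log K-2)>\log n$, so (b) forces $U_\Lambda=\emptyset$.
\end{proof}

\subsection{From Routes to Plans}

A link of low level appears in routes of every higher level, and its failure probability must not accumulate. We repeat a link that lies $s$ levels down $O(s)$ times. The failure probabilities and the costs then both have convergent sums.

\begin{lemma}[Implementing links]\label{lem:plans}
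Let $k\le\Lambda$. Suppose that $\{u,v\}$ is a $k$-link, or that $v=r$ and $u\notin U_k\cup\{r\}$. Then there is a random plan between $u$ and $v$ of size at most $\Gamma^k$ that is clean with probability at least $3/4$, for each $\cB\in\cZ$ with $u,v,r\notin\cB$.
\end{lemma}

\begin{proof}
We use induction on $k$. There are no such pairs for $k=0$. Let $k\ge1$.

\emph{Joining the two ends.} If $\{u,v\}$ is a $k$-link, draw a meeting point $z$ with probability
\[
\pi(z)=\frac{\min\{\nu_k^u(z),\nu_k^v(z)\}}{\ov(\nu_k^u,\nu_k^v)}.
\]
Draw $R_k(u)$ and $R_k(v)$, each conditioned on ending at $z$. Follow the first forwards and the second backwards. Since $\pi\le K^2\nu_k^u$, the first half is hit with probability
\[
\sum_z\pi(z)\,\Prob\big(R_k(u)\text{ is hit}\mid R_k(u)\text{ ends at }z\big)\le K^2\cdot2Kk\varepsilon,
\]
and the same bound holds for the second half. If instead $v=r$, simply draw $R_k(u)$. In either case we obtain a sequence of hops from $u$ to $v$ with at most $2Kk$ edges and at most $2K$ links of each level below $k$. By \eqref{eq:consequences}, it is hit with probability at most $4K^3k\varepsilon\le1/8$.

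\emph{Replacing the links.} For $s\ge1$, let $m_s$ be the least odd integer that is at least $8s\ln(32K)$. Then $m_s\le9s\ln(32K)$. Replace each hop along a $(k-s)$-link by a parallel collection of $m_s$ fresh independent copies of the random plan for that link. Compose all hops in series.

Condition on a sequence of hops that is not hit. Every link in it has both ends outside $\cB$, so by induction each copy fails to be clean with probability at most $1/4$. By Hoeffding's inequality, a collection of $m_s$ copies fails with probability at most $e^{-m_s/8}\le(32K)^{-s}$. The whole plan thus fails to be clean with probability at most
\[
\frac18+2K\sum_{s\ge1}(32K)^{-s}\le\frac14.
\]

\emph{Size.} By induction, the size is at most
\[
2Kk+2K\sum_{s=1}^km_s\Gamma^{k-s}\le20K\ln(32K)\sum_{s=1}^ks\,\Gamma^{k-s}\le\frac\Gamma2\cdot\frac{\Gamma^{k-1}}{(1-1/\Gamma)^2}\le\Gamma^k.\qedhere
\]
\end{proof}

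\subsection{Main Result: Polynomial Relay Plans}

\begin{theorem}[Reliable links at near-optimal tolerance]\label{thm:relay}
Let $G$ be any connected network and let $\cZ$ have $\varepsilon$-exits. Then there is a table containing, for each pair of distinct agents $u,r$, one plan of size $O(n^{2+\gamma})$ that is clean for \emph{every} $\cB\in\cZ$ with $u,r\notin\cB$.

In particular, such a table exists for the family of $\rho$-safe sets, and hence for all admissible sets when $\delta<\theta/\rho$. For $\ell=\lall$ and rational $W,\delta$, a randomized algorithm with polynomial expected running time outputs a table that has this property with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:routes} for each receiver $r$. As $U_\Lambda=\emptyset$, Lemma~\ref{lem:plans} gives for every $u\ne r$ a random plan of size at most $\Gamma^\Lambda\le\Gamma n^{1+\gamma}$. Put $24n+1$ independent copies in parallel. For a fixed pair and a fixed $\cB\in\cZ$ avoiding it, the result fails to be clean with probability at most $e^{-3n}$. A union bound over all pairs and all subsets of $V$ bounds the total failure probability by $n^22^ne^{-3n}\le2^{-n}$. This proves existence, and Lemma~\ref{lem:exit} covers the $\rho$-safe sets.

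It remains to sample the plans efficiently when $\ell=\lall$. For fixed $r,k,u$, the exploration has at most $n^{2K}$ outcomes. We list them with their probabilities, solving one linear program from Lemma~\ref{lem:exit}(c) for each partial outcome. This gives the law of the initial segment of $R_{k+1}(u)$, and so the probability $Q_k(u,v)$ that this segment ends at $v$. Then $\nu_{k+1}^u=\sum_vQ_k(u,v)\,\nu_k^v$. The linear programs depend on earlier levels only through the sets $A_i$. Bit lengths therefore grow additively over the levels and stay polynomial.

To sample $R_{k+1}(u)$ conditioned on its endpoint $z$, multiply the probability of each initial segment ending at $v$ by $\nu_k^v(z)$, normalize, sample, and continue recursively from $v$. The number of routes sampled is polynomial by the size bound.
\end{proof}

\begin{remark}[Main takeaways for Theorem~\ref{thm:relay}]
Randomness is used only to find the table. The resulting protocol is deterministic, and the agents only copy values and take majorities. The table depends on neither the objectives nor the dimension. By Lemma~\ref{lem:exit}(a), plans of size $O(n^{2+\gamma})$ also exist for an arbitrary adversary structure, however large, provided no union of $O(\log^2n)$ of its members disconnects the graph.
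\end{remark}

\section{Convergence to the Minimax Error}\label{sec:minimax}

Reliable links let the honest agents emulate a trusted server. This section derives the resulting guarantee and shows that it is optimal on each network.

\subsection{Emulating a Server}

We use the following classical result \cite{dffls,turpin}. Suppose that $n$ agents are joined pairwise by reliable synchronous links and that fewer than $n/3$ of them are Byzantine. Then a deterministic protocol with polynomial communication and computation lets any agent \emph{post} a value. All honest agents output the same value, and it is the sender's value if the sender is honest.

\begin{proposition}[Server emulation]\label{prop:server}
Suppose $\cB$ is $\rho$-safe and $|\cB|<n/3$. Given the table of Theorem~\ref{thm:relay}, any agent can post a value on $G$ at polynomial cost. Hence every algorithm for $n$ workers and a trusted deterministic server runs on $G$ with polynomial overhead and unchanged guarantees.
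\end{proposition}

\begin{proof}
The table provides a reliable link between any two honest agents. A link with a Byzantine end can do nothing that the Byzantine agent could not do over a direct link. So the posting protocol applies. To emulate the server, each worker posts its message and each agent runs its own copy of the server on the posted values. The honest copies receive identical inputs, which are correct for all honest workers.
\end{proof}

\begin{lemma}[Trimmed mean, cf.\ \cite{yin,allouah}]\label{lem:tm}
Let $|\cB|\le b<n/3$ and $g_1,\dots,g_n\in\R^d$, and let $\bar g$ be the average of the honest vectors. Form $\hat g$ by deleting the $b$ smallest and the $b$ largest values in each coordinate and averaging the rest. Then
\[
\|\hat g-\bar g\|^2\le\frac{18b}n\cdot\frac1{n_\cH}\sum_{i\in\cH}\|g_i-\bar g\|^2.
\]
\end{lemma}

\begin{proof}
It suffices to treat one coordinate with $\bar g=0$. Let $z_1\le\dots\le z_{n_\cH}$ be the honest values. The $j$-th smallest of all $n$ values is at most $z_j$, so $(n-2b)\hat g\le\sum_{j=b+1}^{n-b}z_j$. This sum is minus the sum of the other honest values, of which there are at most $2b$. It is therefore at most $(2b\sum_jz_j^2)^{1/2}$. The same bound holds for $-(n-2b)\hat g$, and $2b\,n_\cH/(n-2b)^2\le18b/n$.
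\end{proof}

\subsection{Main Result: the Minimax Error of a Network}

\begin{theorem}[Optimal error on every network]\label{thm:main}
Fix any network, either load $\ell$, and a budget $\delta$. Let $b$ and $\theta$ be as in Definition~\ref{def:theta}, and let $\rho$ be as in \eqref{eq:constants}.
\begin{enumerate}[label=(\alph*)]
\item If $\delta<\theta/\rho$, there is a deterministic algorithm that uses, per iteration, one gradient at each agent and $\mathrm{poly}(n)\,d$ communication and arithmetic, with the following guarantee. For every admissible $\cB$ and all objectives satisfying Assumptions~\ref{as:reg} and~\ref{as:het}, all honest agents hold the same iterate $x^t$, and
\[
F(x^t)-F^*\le\Big(1-\frac1\kappa\Big)^t\big(F(x^0)-F^*\big)+9\,\frac bn\,\frac{\zeta^2}\mu.
\]
\item For every $\delta$ and every algorithm, even a randomized one with unlimited resources, there is an admissible instance satisfying both assumptions on which the output $x$ of some honest agent has
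\[
\E\,F(x)-F^*\ge\frac18\,\frac bn\,\frac{\zeta^2}\mu.
\]
\item If $\delta\ge\theta$, then (b) also holds with the lower bound $\zeta^2/(24\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} The agents start from a common point $x^0$. At iteration $t$, each posts $\nabla f_i(x^t)$, computes the trimmed mean $\hat g^t$ of the posts, and sets $x^{t+1}=x^t-\hat g^t/L$. The honest iterates agree by Proposition~\ref{prop:server}. Smoothness gives
\[
F(x^{t+1})\le F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F(x^t)\|^2.
\]
We have $\|\nabla F\|^2\ge2\mu(F-F^*)$, and the last squared norm is at most $18b\zeta^2/n$ by Lemma~\ref{lem:tm}. Unrolling the recursion proves the bound.

\textbf{(b)} Take $f_i(x)=\frac\mu2\|x-z_i\|^2$, where the $z_i$ are multiples of a fixed unit vector and are identified with scalars. Then $F(x)-F^*=\frac\mu2\|x-\bar z\|^2$ for the honest mean $\bar z$. The heterogeneity is $\mu^2$ times the variance of the honest $z_i$.

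Assume $b>0$. Let $S$ be admissible of size $b$, and put $\beta=b/n$ and $a^2=\zeta^2/(\mu^2\beta(1-\beta))$. In the first instance all agents are honest, with $z_i=a$ on $S$ and $z_i=0$ elsewhere. In the second, $S$ is Byzantine and behaves as in the first. Both instances satisfy the assumptions, and their minimizers are $\beta a$ and $0$. An agent outside $S$ has the same output law in both. In one of them its expected error is therefore at least $\frac\mu2(\beta a/2)^2\ge\beta\zeta^2/(8\mu)$.

\textbf{(c)} A set $S$ attaining $\theta$ is admissible. If $|S|\ge n/3$, apply (b). Otherwise $G-S$ is disconnected. Let $S$ be Byzantine and silent. Let $C$ be a smallest component of $G-S$, and put $c=|C|/n_\cH\le1/2$ and $a^2=\zeta^2/(\mu^2c(1-c))$. Set $z_i=0$ on $C$. On the other honest agents, set $z_i=a$ in one instance and $z_i=-a$ in another. The agents in $C$ cannot distinguish the two, and the minimizers are $\pm(1-c)a$. In one instance the expected error is at least $\frac\mu2(1-c)^2a^2\ge\zeta^2/(2\mu)$.
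\end{proof}

\begin{remark}[Scope of the upper bound]\label{rem:scope}
The proof of (a) uses only that the actual set $\cB$ is $\rho$-safe and that $b<n/3$ is a known upper bound on $|\cB|$. For $\ell=\lall$, summing the budget over all agents gives $|\cB|\le\delta n/\min_iW(i,V)$. The error is then $O(\delta\zeta^2/\mu)$ whenever the row sums are bounded below. Proposition~\ref{prop:server} equally transfers the stochastic and non-convex server guarantees of \cite{allouah}.
\end{remark}

\begin{remark}[The cost of efficiency]
With exponential communication, the error bound in (a) holds for all $\delta<\theta/2$, by the known method of \cite{pps}. A value is sent along every simple path. The receiver accepts a value if some admissible set avoiding both ends meets all paths that delivered anything else. Two acceptable values would give a separating set of load at most $2\delta$. Thus $\theta$ is the tolerance of the network up to a factor two, and Theorem~\ref{thm:main} gives up only the factor $\rho$ to reach polynomial cost.
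\end{remark}

\section{GT-AD: Gradient Tracking with Audited Edge Dropout}\label{sec:gtad}

The algorithm of Theorem~\ref{thm:main} posts entire gradients, which is wasteful when $d$ is large. We now send the vectors over an ordinary spanning tree and post only short sketches of them. As in \cite{source}, suspicious edges are dropped. Here an edge is dropped only on evidence that one of its ends is Byzantine.

We need the Johnson--Lindenstrauss lemma with a short seed \cite{cw,kmn}. For every $d$ and $p'\in(0,1/2)$, there is a random linear map $\Pi:\R^d\to\R^{O(\log(1/p'))}$, computable in polynomial time from a seed of $\mathrm{polylog}(d/p')$ bits, such that each fixed $v$ satisfies
\begin{equation}\label{eq:jl}
\tfrac12\|v\|\le\|\Pi v\|\le2\|v\|
\end{equation}
with probability at least $1-p'$.

\subsection{GT-AD Algorithm}

Each agent stores an iterate $x$, a gradient tracker $y$, a retained graph $G'$, and a set of \emph{active} agents. Initially $x=x^0$, $y=0$, $G'=G$, and all agents are active. An \emph{attempt} has four steps. Malformed messages and posts are read as zero, and ties are broken by a fixed rule.

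\medskip
\begin{enumerate}[label=\arabic*.]
\item \emph{Trim.} Each active agent posts $\tau_i=\|\nabla f_i(x)-y\|$. Let $I$ consist of the active agents other than the $b$ with the largest posts. Agent $i$ sets $v_i=\nabla f_i(x)-y$ if $i\in I$, and $v_i=0$ otherwise.
\item \emph{Sum.} Let $\mathcal T$ be a rooted spanning tree of the largest component of $G'$. Each agent $i$ of $\mathcal T$ computes $o_i$, the sum of $v_i$ and the vectors received from its children, and sends it to its parent. The root sets $s_i=o_i$. Every agent sends $s_i$ to its children, and each child $c$ calls the received vector $s_c$.
\item \emph{Audit.} After step 2 ends, each active agent $j$ draws a fresh map $\Pi_j$ and posts its seed. For every such $j$, each agent $i$ of $\mathcal T$ posts the images under $\Pi_j$ of $o_i$, of $s_i$, and of each vector received from a child. Let $z_{ij}$ be the posted image of $o_i$ minus the sum of the posted images of the vectors from the children.
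\item \emph{Drop or update.} Apply the first applicable rule once, and begin a new attempt.
\begin{enumerate}[label=(R\arabic*)]
\item If a child $c$ and its parent $i$ post different images of the vector sent from $c$ to $i$, or the posted images of $s_c$ and $s_i$ differ, drop their edge from $G'$.
\item If $z_{ij}\ne0$ for some $i\notin I$, or the root $i$ posts different images of $o_i$ and $s_i$, drop all edges at $i$.
\item If $\|z_{ij}\|>2\tau_i$ for some $i\in I$, make both $i$ and $j$ inactive.
\end{enumerate}
If no rule applies, the attempt \emph{succeeds} and completes an iteration. Agent $i$ sets $y\leftarrow y+s_i/n$ and then $x\leftarrow x-\alpha y$.
\end{enumerate}

\subsection{One-Step Bounds}

Assume $\delta<\theta/\rho$, so that posting works and $G-\cB$ is connected. Call an attempt \emph{accurate} if the map of every honest active agent satisfies \eqref{eq:jl} on the vectors
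\[
v_i,\qquad s_i-s_{i'},\qquad s_i-\sum_{h\in\cH}v_h\qquad(i,i'\in\cH).
\]
There are at most $2n^2$ such vectors, and they are fixed before the seeds are drawn. Given the past, an attempt is therefore accurate with probability at least $1-2n^3p'$.

\begin{lemma}[Dropout and tracking]\label{lem:attempt}
Suppose $b\le n/4$ and all attempts so far are accurate. Then no edge between honest agents has been dropped, at most $|E|+b$ attempts have failed, and the honest agents agree on $x$ and $y$. Each successful attempt replaces $y$ by a vector $y^+$ with
\begin{equation}\label{eq:track}
\|y^+-\nabla F(x)\|^2\le q\big(\zeta^2+\|y-\nabla F(x)\|^2\big),\qquad q\triangleq36b/n.
\end{equation}
\end{lemma}

\begin{proof}
We use induction over the attempts. The retained graph and the active set are functions of the posts, so the honest agents agree on them.

\emph{Failed attempts.} An honest agent $i$ has $z_{ij}=\Pi_jv_i$ for every $j$, by linearity. Hence (R1) and (R2) drop only edges with a Byzantine end, and each application drops at least one edge. By accuracy, (R3) never applies when $i$ and $j$ are both honest. So (R3) is applied at most $b$ times and deactivates at most $b$ honest agents. This bounds the number of failures, and it shows that some honest agent $j$ is always active. Also $\mathcal T$ contains $\cH$, since $G-\cB$ is connected and has more than $n/2$ agents.

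\emph{Successful attempts.} Fix an honest active $j$. Since (R1) and (R2) do not apply, the sum of the $z_{ij}$ over $\mathcal T$ telescopes to the root's posted image of its total, and all posted images of the $s_i$ equal this value. For honest $i,i'$ we get $\Pi_j(s_i-s_{i'})=0$, so $s_i=s_{i'}$ by accuracy. Call this common vector $s$. Since (R2) and (R3) do not apply,
\[
\Big\|s-\sum_{h\in\cH}v_h\Big\|\le2\Big\|\Pi_j\Big(s-\sum_{h\in\cH}v_h\Big)\Big\|=2\Big\|\sum_{i\in\cB\cap\mathcal T}z_{ij}\Big\|\le4\sum_{i\in\cB\cap I}\tau_i.
\]

Put $D^2=\zeta^2+\|y-\nabla F(x)\|^2$, so that $\sum_{h\in\cH}\|\nabla f_h(x)-y\|^2\le nD^2$. Suppose that $b'$ of the $b$ trimmed agents are honest. Then $b-b'$ Byzantine agents are trimmed, so $|\cB\cap I|\le b'$. Each post in $I$ is at most each trimmed post. Thus $\sum_{i\in\cB\cap I}\tau_i$ is at most the sum of the trimmed honest posts, which is at most $\sqrt{bn}\,D$ by the Cauchy--Schwarz inequality.

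At most $2b$ honest agents lie outside $I$. Their vectors $\nabla f_h(x)-y$ have total norm at most $\sqrt{2bn}\,D$. Combining the two estimates,
\[
\big\|s-n_\cH(\nabla F(x)-y)\big\|\le(4+\sqrt2)\sqrt{bn}\,D.
\]
Since $y^+=y+s/n$ and $\sqrt{b/n}\le1/2$,
\[
\|y^+-\nabla F(x)\|\le(4+\sqrt2)\sqrt{b/n}\,D+(b/n)D\le6\sqrt{b/n}\,D.\qedhere
\]
\end{proof}

\subsection{Main Result: Convergence of GT-AD}

\begin{theorem}[Convergence and bandwidth of GT-AD]\label{thm:gtad}
Let Assumptions~\ref{as:reg} and~\ref{as:het} hold, with $\delta<\theta/\rho$ and $b\le n/288$. Fix $T\ge1$ and $p\in(0,1)$, and run GT-AD with $\alpha=1/(2L)$ and $p'=p/\big(2n^3(T+|E|+b)\big)$. For every admissible $\cB$, the following hold with probability at least $1-p$ during the first $T$ iterations.
\begin{enumerate}[label=(\alph*)]
\item The honest agents are in exact consensus, and no edge between them is dropped.
\item For all $t\le T$,
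\[
F(x^t)-F^*\le2\Big(1-\frac1{4\kappa}\Big)^t\big(F(x^0)-F^*\big)+72\,\frac bn\,\frac{\zeta^2}\mu.
\]
\item The protocol sends at most $2(n-1)(T+|E|+b)$ vectors in $\R^d$, together with $T\cdot\mathrm{poly}(n,\log(2dT/p))$ scalars.
\end{enumerate}
\end{theorem}

\begin{proof}
With probability at least $1-p$, the first $T+|E|+b$ attempts are accurate. By Lemma~\ref{lem:attempt}, they complete at least $T$ iterations and (a) holds. Each attempt sends two vectors per tree edge, which gives (c).

For (b), let $y^t$ be the tracker used in the step $x^{t+1}=x^t-\alpha y^t$, and put $e^t=y^t-\nabla F(x^t)$. Note that $q\le1/8$. Smoothness and $\alpha L=1/2$ give
\[
F(x^{t+1})\le F(x^t)-\frac\alpha2\|\nabla F(x^t)\|^2-\frac\alpha4\|y^t\|^2+\frac\alpha2\|e^t\|^2.
\]
They also give $\|y^t-\nabla F(x^{t+1})\|^2\le2\|e^t\|^2+\frac12\|y^t\|^2$. By \eqref{eq:track},
\[
\|e^{t+1}\|^2\le q\zeta^2+\tfrac14\|e^t\|^2+\tfrac1{16}\|y^t\|^2.
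\]
Define $\Psi^t=F(x^t)-F^*+\alpha\|e^t\|^2$. The two displays and $\|\nabla F\|^2\ge2\mu(F-F^*)$ yield
\[
\Psi^{t+1}\le\Big(1-\frac1{2\kappa}\Big)\big(F(x^t)-F^*\big)+\frac34\alpha\|e^t\|^2+\alpha q\zeta^2\le\Big(1-\frac1{4\kappa}\Big)\Psi^t+\alpha q\zeta^2.
\]
The fixed point of this recursion is $\Psi^*=2q\zeta^2/\mu=72b\zeta^2/(n\mu)$. Finally, \eqref{eq:track} with $y=0$ and the bound $\|\nabla F\|^2\le2L(F-F^*)$ give $\Psi^0\le\frac98(F(x^0)-F^*)+\alpha q\zeta^2$. Hence $\Psi^0-\Psi^*\le2(F(x^0)-F^*)$, and (b) follows.
\end{proof}

\section{The Threshold and the Spectral Gap}\label{sec:gap}

We finish by comparing $\theta$ with the spectral conditions of earlier work. Let $\lambda(G)$ be the algebraic connectivity, that is, the second smallest eigenvalue of the weighted Laplacian.

\subsection{Spectral Conditions Imply Cut Conditions}

\begin{proposition}[Comparison]\label{prop:compare}
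For either load, $\theta\ge\lambda(G)/3$. An admissible set $\cB$ is $\rho$-safe whenever $\lambda(G-\cB)>2\rho\delta$.
\end{proposition}

\begin{proof}
Let $S$ attain $\theta$. Then $G-S$ has a component $C$ with $|C|\le2n/3$, and all edges leaving $C$ end in $S$. Testing the Laplacian on the indicator of $C$ gives
\[
\lambda(G)\,|C|\,(1-|C|/n)\le\sum_{i\in C}W(i,S)\le\theta\,|C|.
\]
For the second claim, suppose $S\supseteq\cB$ has load at most $\rho\delta$ and $G-S$ is disconnected. The same test in $G-\cB$, applied to a smallest component, gives $\lambda(G-\cB)/2\le\rho\delta$.
\end{proof}

By Remark~\ref{rem:scope}, our guarantees therefore hold under the hypothesis of \cite{gaucher} on the honest subgraph, strengthened by a factor $O(\rho)$, when $|\cB|\le b<n/3$.

\subsection{A Polynomial Separation}

Let $Y$ be a $\Delta$-regular graph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-1/6,1/6]$, and let $m\ge3$. Form a ring of expanders on $V(Y)\times\mathbb Z_m$ by joining $(v,j)$ to $(v',j\pm1)$, with weight $1/(2\Delta)$, whenever $v$ and $v'$ are adjacent in $Y$.

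\begin{proposition}[Ring of expanders]\label{prop:ring}
This network has $\lambda(G)\le20/m^2$, while $\theta\ge1/12$ for either load.
\end{proposition}

\begin{proof}
The function $(v,j)\mapsto\cos(2\pi j/m)$ is a Laplacian eigenvector with eigenvalue $1-\cos(2\pi/m)\le20/m^2$.

For the threshold we may assume $\theta<1/2$. Take $C$ as in the proof of Proposition~\ref{prop:compare}. For each agent of $C$, at least a fraction $1-2\theta$ of its neighbors in each adjacent layer lie in $C$. So $C$ meets every layer. Let $a\le2/3$ be its least density in a layer, and let $a'\ge a$ be its density in the next layer. The expander mixing lemma gives
\[
(1-2\theta)a'\le aa'+\tfrac16\sqrt{aa'}\le\big(\tfrac23+\tfrac16\big)a'.\qedhere
\]
\end{proof}

Take $m$ and $|V(Y)|$ of order $\sqrt n$, and $\Delta$ of order $\log^3n$. The same test function shows that $\lambda(G-\cB)=O(1/n)$ whenever $|\cB|<n/3$. For large $n$, the spectral budgets of \cite{he,source,gaucher} are then below the weight of a single edge. Theorem~\ref{thm:main} allows a fraction $\Omega(1/\log n)$ of every neighborhood to be Byzantine, with error $O(\delta\zeta^2/\mu)$.

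\section{Discussion and Conclusion}\label{sec:conclusion}

The Byzantine weight that a known network can tolerate at polynomial cost is its cut threshold $\theta$, up to logarithmic factors. In this range the absence of a server costs nothing in accuracy or in gradient evaluations. The minimax error is of order $b\zeta^2/(n\mu)$, and the adversary can already force this error by lying about its data. For a small Byzantine fraction, GT-AD reaches it while confining the polynomial overhead per iteration to scalars.

\textbf{Limitations and future directions.} The results are asymptotic. The constants and polynomial degrees are large, and we have not optimized the number of communication rounds. On good expanders, robust gossip \cite{gaucher} tolerates a constant weight and so beats our tolerance by the logarithmic factor. We do not know whether that factor can be removed on all graphs at polynomial cost. Under the budget $\lhon$ the protocol is polynomial, but our one-time construction of its table may take exponential time. A polynomial algorithm for the exit distributions of Lemma~\ref{lem:exit}(b) would remove this exception. Finally, unlike gossip, our agents must know the topology, and the meeting-point argument uses edges in both directions. Unknown and directed networks remain open.

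\end{document}
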